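# Exact Delay Limits of the Primal-Dual Gradient Flow for Distributed Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the primal-dual gradient flow of Bansode, Bahadure and Singh for distributed support vector machines, with one sign corrected, is run on a connected undirected graph whose links have constant delays. The question is when its equilibria are Lyapunov stable for every dataset. It is proved that the network must be *balanced*: the weighted round-trip times of the links at a node must have the same sum at all nodes. Otherwise, however short the delays, some dataset depending on them makes an equilibrium exponentially unstable. Balance suffices when no round trip exceeds $1/\Delta$, where $\Delta$ is the largest degree, and this constant is optimal. For a common delay, the data-independent delay margin is zero on irregular graphs and is computed exactly on regular graphs. For short unbalanced delays that are equal in both directions, the worst growth rate of the linearized flow is found to leading order.

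## I. Introduction

Support vector machines (SVMs) are trained by solving a convex quadratic program [1]. When the samples are spread over a network, the nodes can solve this program together by exchanging their current classifiers [2]. Bansode, Bahadure and Singh [3] do so with the Arrow-Hurwicz-Uzawa gradient flow. They split the flow into three passive subsystems and infer stability for any data on any connected undirected graph. They also remark that passivity makes the flow robust to perturbations of its variables. Delays are not treated there, although every physical link perturbs the variables by delivering them late. The present paper asks how far a guarantee for all data survives this perturbation.

### A. Relevant Literature

The flow of [3] joins the SVM dynamics of [4] to the proportional-integral consensus scheme of [5], [6]. An adaptive version is given in [7]. The limit sets of projected saddle flows without delay are described in [8].

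Plain consensus tolerates an arbitrary common delay in the received states [9]. If a node's own state is delayed as well, the exact margin is $\pi/(2\lambda_{\max}(L))$ [10], [11]. For distributed optimization, [12] gives sufficient conditions as matrix inequalities, and [13] gives rates for a delayed gradient method. The closest work is that of Hatanaka, Chopra, Ishizaki and Li [14]. They handle arbitrary constant delays by inserting a scattering transformation in each link, but do not determine when the unmodified flow tolerates delay. Barkai and Morărescu [15] show that small delays destroy periodic agreement trajectories of linear multi-agent systems.

Destabilizing a non-passive system with a passive load is a classical idea [16], [17], and it is borrowed here. The difficulty is that the load must be separate at each node and must come from training samples at an optimal solution.

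### B. Motivation and Contribution

The results on consensus suggest that every graph should have a positive delay margin that does not depend on the data. This is false. For constant delays on a connected undirected graph, the following is proved.

1. Stability for all datasets requires balanced round-trip times. Balance suffices if every round trip is at most $1/\Delta$ (Theorem III.8).
2. With a common delay $\tau>0$, stability for all datasets holds exactly when the graph is regular and $\tau\le 1/(2\max\{-\lambda_{\min}(A),c_0\Delta\})$. Here $A$ is the adjacency matrix and $c_0=0.2172\ldots$ (Theorem III.9).
3. For short unbalanced symmetric delays, the worst linear growth rate is found with its leading constant (Theorem III.10). With unit weights and a common delay $\tau\to0$, it is asymptotic to
$$\frac{\tau^2}{2m}\sum_{\text{edges }\{j,l\}}(\deg_j-\deg_l)^2,$$
where $m$ is the number of nodes.
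4. If every round trip is at most $1/(2\Delta)$, a delayed self-loop at each node restores stability for all datasets (Corollary III.11).

To the author's knowledge, neither the balance condition nor these exact limits have appeared before.

Section II fixes the notation. Section III-A states the dynamics, Section III-B treats passivity, and Section III-C constructs the destabilizing datasets. Section III-D proves the main theorems, and Section IV concludes.

## II. Preliminaries

### A. Distributed Support Vector Machines

The graph has $m\ge2$ nodes and is connected, with weights $a_{jl}=a_{lj}\ge0$. Self-loops are allowed. Let
$$A=(a_{jl}),\qquad \deg_j=\sum_l a_{jl},\qquad \Delta=\max_j\deg_j,\qquad L=\operatorname{diag}(\deg_j)-A .$$
The graph is *regular* if all degrees are equal.

Node $j$ holds finitely many samples $(x_{ji},y_{ji})\in\mathbb R^d\times\{\pm1\}$. For a fixed $C>0$, the problem is
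$$
\begin{aligned}
\min\ &\tfrac12\sum_j\|w_j\|^2+mC\sum_{j,i}\xi_{ji}\\
\text{s.t. }&h_{ji}:=1-\xi_{ji}-y_{ji}(w_j^Tx_{ji}+b_j)\le0,\quad \xi_{ji}\ge0,\quad Lw=0,\quad Lb=0 .
\end{aligned}\tag{1}
$$
Throughout, $m\times m$ matrices act on the node index, $u^H$ is the conjugate transpose, and $\mathrm i=\sqrt{-1}$.

### B. Links with Delay

A signal from node $l$ reaches node $j$ after a constant time $\tau_{jl}\ge0$. Each node compares what it receives with its own current state. Thus $L$ is replaced by the operator
$$(\mathcal Dv)_j(t)=\sum_l a_{jl}\big(v_j(t)-v_l(t-\tau_{jl})\big),$$
whose transfer matrix is $\hat L(s)=\operatorname{diag}(\deg_j)-(a_{jl}e^{-s\tau_{jl}})$. Set $\tau_{jl}=0$ when $a_{jl}=0$, and define
$$\bar\tau_{jl}=\tfrac12(\tau_{jl}+\tau_{lj}),\qquad T=(a_{jl}\tau_{jl}),\qquad \bar T=\tfrac12(T+T^T),\qquad \rho=\bar T\mathbf 1 .$$
The network is **balanced** if $\rho_j=\sum_l a_{jl}\bar\tau_{jl}$ is the same for all $j$. For a common positive delay, this means that the graph is regular.

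## III. Problem Formulation

### A. Primal-dual dynamics

Write $z_j=(w_j,b_j)$ and $\hat x_{ji}=(x_{ji},1)$, and let $Ez_j=(w_j,0)$. Let $\gamma_j=(\alpha_j,\beta_j)$ be the consensus multipliers, and put $f_j=\sum_i\theta_{ji}y_{ji}\hat x_{ji}$. With delays, the three subsystems of [3] are
$$
\begin{aligned}
H_1&:\ \dot z=-Ez-\mathcal Dz-\mathcal D\gamma+f,\\
H_2&:\ \dot\gamma=\mathcal Dz,\\
H_3&:\ \dot\theta_{ji}=[h_{ji}]^+_{\theta_{ji}},\qquad \dot\xi_{ji}=[\theta_{ji}-mC]^+_{\xi_{ji}} .
\end{aligned}\tag{2}
$$
Here $[g]^+_v$ equals $g$ if $v>0$ and $\max\{g,0\}$ if $v=0$.

Each continuous initial history with $\theta,\xi\ge0$ gives a unique global solution. This follows by Picard iteration, since the reflection map of the half-line is Lipschitz in the supremum norm. The equilibria are the Karush-Kuhn-Tucker (KKT) points of (1). They always exist and do not depend on the delays.

**Remark 1.** In [3] there is a further multiplier $\mu$ for $\xi\ge0$, printed with $\dot\mu=[\xi]^+_\mu$. With that sign, no point with positive slack is an equilibrium. With the correct sign, $\mu(0)=0$ gives $\mu\equiv0$, which yields (2). The unstable solutions in Lemma III.7 and Theorem III.10 have $\xi\equiv0$, so they solve the equations with either sign.

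The network is called **universally stable** if, for every $d$ and every dataset, every equilibrium of (2) is Lyapunov stable in the supremum norm on histories.

**Remark 2.** Asymptotic stability cannot be required, even without delay. Give every node $q>1/(2mC)$ copies of each of the samples $(1,+1)$ and $(-1,-1)$. Then (2) has periodic solutions with $b_j=\delta\cos(\sqrt{2q}\,t)$ for all small $\delta$; compare [8]. The estimate $\dot b^TL\dot b\ge\lambda_2(L)\|\dot b\|^2$ used in [3] fails along $\mathbf 1$.

#### 1) Growing modes

An equilibrium, marked by a star, is *strict* if every sample is of one of three kinds:

- *inactive*, with $h^*<0$;
- *margin*, with $0<\theta^*<mC$;
- *bounded*, with $\xi^*>0$.

Near such a point, the projections maintain $\theta=\xi=0$ for inactive samples and $\xi=0$ for margin samples. The remaining equations are exactly affine.

Let $G_j$ and $B_j$ be the sums of $\hat x_{ji}\hat x_{ji}^T$ over the margin and the bounded samples of node $j$, respectively. Define
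$$Y(s)=sI+\hat L(s)+\hat L(s)^2/s .$$
Eliminating $\gamma,\theta,\xi$ shows that a deviation $z-z^*=e^{st}u$ with $\operatorname{Re}s>0$ solves the affine equations exactly when
$$\Big[Y(s)+E+\operatorname{diag}\Big(\frac{G_j}{s}+\frac{sB_j}{s^2+1}\Big)\Big]u=0 .\tag{3}$$
A solution with $\operatorname{Re}s>0$ and $u\ne0$ is a *growing mode*. Small multiples of its real part give exact solutions of (2) until they leave a fixed neighborhood of the equilibrium. A growing mode therefore rules out universal stability.

### B. Passivity based stability analysis

The network is called *passive* if $\operatorname{Re}u^HY(\mathrm i\omega)u\ge0$ for all real $\omega\ne0$ and all $u\in\mathbb C^m$. A tilde denotes the deviation from a given equilibrium, which need not be strict.

#### 1) System $H_3$ is passive

The following standard estimate is recorded with its dissipation term.

**Proposition III.1.** *Let $\nu=\dot\theta-h$ and $W=\theta^{*T}\nu+(mC\mathbf 1-\theta^*)^T\xi$. Then, almost everywhere, $W\ge0$ and*
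$$\tfrac{d}{dt}\tfrac12\big(\|\tilde\theta\|^2+\|\tilde\xi\|^2\big)\le-\tilde z^T\tilde f-W .$$

*Proof.* The projection gives $\nu\ge0$ and $\theta^T\nu=0$. The KKT conditions give $0\le\theta^*\le mC$ and $\tilde\theta^Th^*=\theta^Th^*\le0$. Hence $W\ge0$ and
$$\tilde\theta^T\dot\theta\le-\tilde\theta^T\tilde\xi-\tilde z^T\tilde f-\theta^{*T}\nu .$$
Similarly, $(mC\mathbf 1-\theta^*)^T\xi^*=0$ gives
$$\tilde\xi^T\dot\xi\le\tilde\xi^T(\theta-mC\mathbf 1)=\tilde\xi^T\tilde\theta-(mC\mathbf 1-\theta^*)^T\xi .$$
Adding the two inequalities proves the claim. ∎

#### 2) A balanced network with short delays is passive

**Lemma III.2.** *If $\operatorname{Re}s\ge0$, then $Q:=\operatorname{Re}u^H\hat L(s)u\ge0$. If also $|s|\ge2\Delta$, then $\operatorname{Re}u^HY(s)u\ge(\operatorname{Re}s)\|u\|^2$.*

*Proof.* Since $A$ is symmetric and $|e^{-s\tau_{jl}}|\le1$,
$$2Q\ge\sum_{j,l}a_{jl}|u_j-e^{-s\tau_{jl}}u_l|^2 .$$
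The Cauchy-Schwarz inequality gives $\|\hat L(s)u\|^2\le2\Delta Q$. The matrix $\hat L(s)^H$ has the same form, with $\bar s$ and transposed delays, so $\|\hat L(s)^Hu\|^2\le2\Delta Q$ too. Thus $|u^H\hat L(s)^2u|\le2\Delta Q$, and the claim follows. ∎

**Proposition III.3.** *A balanced network with $\tau_{jl}+\tau_{lj}\le1/\Delta$ for all $j,l$ is passive.*

*Proof.* By Lemma III.2, it suffices to treat $0<|\omega|\le2\Delta$. Write $\hat L(\mathrm i\omega)=R+\mathrm iS$ with $R,S$ Hermitian. The Hermitian part of $Y(\mathrm i\omega)$ is
$$R+(RS+SR)/\omega .\tag{4}$$
Let $\rho_0$ be the common value of the $\rho_j$. With $J=\rho_0I-S/\omega$ and $Q=u^HRu$,
$$\operatorname{Re}u^HY(\mathrm i\omega)u\ge(1+2\rho_0)Q-2\|Ru\|\,\|Ju\| .\tag{5}$$

For each ordered pair $(j,l)$ define the following quantities, suppressing their indices:
$$\varphi=\omega\bar\tau_{jl},\quad c=\cos\varphi,\quad k=\frac{\sin\varphi}{\varphi},\quad v=e^{\mathrm i\omega(\tau_{lj}-\tau_{jl})/2}u_l,\quad e_\pm=\tfrac14|u_j\pm v|^2 .$$
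Here $k=1$ if $\varphi=0$. Direct calculation, using balance for the second identity, gives
$$(Ru)_j=\sum_l a_{jl}(u_j-cv),\qquad (Ju)_j=\sum_l a_{jl}\bar\tau_{jl}(u_j-kv).$$
The symmetry of $A$ gives, for any real symmetric array $t$,
$$Q=\sum_{j,l}a_{jl}\big[(1-c)e_++(1+c)e_-\big],$$
$$\Phi(t):=\sum_{j,l}a_{jl}|u_j-tv|^2=\sum_{j,l}a_{jl}\big[(1-t)^2e_++(1+t)^2e_-\big].$$
By Cauchy-Schwarz and $\bar\tau_{jl}\le1/(2\Delta)$,
$$\|Ru\|^2\le\Delta\,\Phi(c),\qquad \|Ju\|^2\le\frac{\rho_0}{2\Delta}\,\Phi(k).$$

Since $|\varphi|\le1$, one has $0\le c\le k\le1$, and so
$$(1-c)^2+(1-k)^2\le4(1-c).$$
Also $(1-c)^2\le\varphi^2/4\le3(1-k)\le4-(1+k)^2$, which rearranges to
$$(1+c)^2+(1+k)^2\le4(1+c).$$
Hence $\Phi(c)+\Phi(k)\le4Q$, and
$$2\|Ru\|\,\|Ju\|\le\sqrt{\rho_0/2}\,\big(\Phi(c)+\Phi(k)\big)\le2\sqrt{2\rho_0}\,Q\le(1+2\rho_0)Q .$$
Thus the right side of (5) is nonnegative. ∎

#### 3) A passive network is universally stable

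**Proposition III.4.** *Let the network be passive. There is a constant $M$, depending only on the network, such that the following hold for every dataset.*

1. *A solution whose initial history is within $\delta$ of an equilibrium stays within $M\delta$ of it, for any $\delta>0$.*
2. *Along every solution, each $w_j(t)$ tends to the optimal weight vector.*
3. *The time average of $(w,b,\xi)$ over $[0,t]$ approaches the solution set of (1).*

*Proof.* Let $\tau=\max\tau_{jl}$ and
$$(\mathcal Mv)_j(t)=\sum_l a_{jl}\int_{t-\tau_{jl}}^tv_l(t')\,dt',$$
so that $\mathcal Dv=Lv+\frac d{dt}\mathcal Mv$. Put $\psi=\tilde\gamma-\mathcal M\tilde z$. For $t\ge\tau$,
$$\dot\psi=L\tilde z,\qquad \dot{\tilde z}=-E\tilde z-L\psi-\mathcal K\tilde z+\tilde f,\qquad \mathcal K=\mathcal D+L\mathcal M+\mathcal M\mathcal D .$$
By Proposition III.1, the function $V=\frac12(\|\tilde z\|^2+\|\psi\|^2+\|\tilde\theta\|^2+\|\tilde\xi\|^2)$ satisfies
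$$\dot V\le-\|\tilde w\|^2-W-\tilde z^T\mathcal K\tilde z .$$

The operator $\mathcal K$ is convolution with a finite matrix measure on $[0,2\tau]$. Its transfer matrix is $Y(s)-sI-L^2/s$, which has the same Hermitian part as $Y$ on the imaginary axis. By Plancherel's theorem, $\int v^T\mathcal Kv\ge0$ for every square integrable $v$.

Take $v=\tilde z$ on $[\tau,t]$ and $v=0$ elsewhere. On $[\tau,t]$, the difference $\mathcal K\tilde z-\mathcal Kv$ vanishes after time $3\tau$. Up to time $3\tau$, all deviations are $O(\delta)$ by Gronwall's inequality applied to the squared norm of the deviation. The constant does not depend on the data, because the terms $\tilde z^T\tilde f$ cancel. Therefore
$$V(t)+\int_\tau^t\big(\|\tilde w\|^2+W\big)=O(\delta^2)$$
uniformly in $t$. This proves 1). Since $\dot w$ is bounded, Barbalat's lemma gives 2).

Let $(w^*,\bar b,\bar\xi)$ be a limit point of the time averages, with constraint values $\bar h$. Averaging $\dot\psi=L\tilde z$ gives $L\bar b=0$. Averaging $h=\dot\theta-\nu$ gives $\bar h\le0$. Integrability of $W$ gives $\theta^{*T}\bar h=0$ and $(mC\mathbf 1-\theta^*)^T\bar\xi=0$. So the limit point satisfies the KKT conditions with multipliers $\theta^*,\gamma^*$, which proves 3). ∎

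### C. Destabilizing datasets

#### 1) Contradictory labels imitate any dissipative load at low frequency

In (3), margin samples act as inductors. At frequencies below 1, bounded samples act as capacitors. Many samples of both kinds form a sharply tuned resonator, which can be adjusted separately at each node.

**Lemma III.5.** *Let $0<\omega<1$ with $\chi=\omega^2/(1-\omega^2)$ irrational. Suppose that some $u\in\mathbb C^m$ satisfies $\operatorname{Re}\bar u_j(Y(\mathrm i\omega)u)_j<0$ for every $j$. Then some dataset with scalar features in $\{-1,0,1\}$ has a growing mode.*

*Proof.* Give node $j$ exactly $q_j$ copies of each of $(1,+1)$ and $(-1,-1)$, and $p_j$ copies of each of $(0,+1)$ and $(0,-1)$. If $2C\sum_jq_j>1$, there is a strict equilibrium with $w_j^*=1$ and $b_j^*=0$. The samples at $\pm1$ are margin samples, with $\theta^*=m/(2\sum_jq_j)$. Those at $0$ are bounded, with $\xi^*=1$.

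The matrices $G_j,B_j$ are diagonal, so the bias decouples in (3). It suffices to find a zero with $\operatorname{Re}s>0$ of
$$\det\big(Y(s)+\operatorname{diag}Z_j(s)\big),\qquad Z_j(s)=\frac{2q_j}{s}+\frac{2p_js}{s^2+1}.\tag{6}$$

Put $\kappa_j=-(Y(\mathrm i\omega)u)_j/u_j$, so that $\operatorname{Re}\kappa_j>0$. Choose integers $p_j,q_j$ depending on $n\to\infty$ such that
$$\frac{p_j}{n}\to\frac{(1-\omega^2)^2}{4}\operatorname{Re}\kappa_j,\qquad \chi p_j-q_j\to\frac\omega2\operatorname{Im}\kappa_j .$$
This is possible because any $\lfloor\sqrt n\rfloor$ consecutive multiples of $\chi$ are $o(1)$-dense modulo 1. In particular, $p_j,q_j\to\infty$. Then
$$Z_j(\mathrm i\omega)=\frac{2\mathrm i}{\omega}(\chi p_j-q_j)\to\mathrm i\operatorname{Im}\kappa_j,$$
$$\frac{Z_j'(\mathrm i\omega)}{n}=\frac{2q_j}{n\omega^2}+\frac{2p_j(1+\omega^2)}{n(1-\omega^2)^2}\to\operatorname{Re}\kappa_j ,$$
and $Z_j''=O(n)$ near $\mathrm i\omega$. At $s=\mathrm i\omega+\zeta/n$, the determinant (6) therefore converges, locally uniformly in $\zeta$, to
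$$\det\big(Y(\mathrm i\omega)+\operatorname{diag}(\mathrm i\operatorname{Im}\kappa_j+\zeta\operatorname{Re}\kappa_j)\big).$$
This polynomial has degree $m$ and vanishes at $\zeta=1$. By Hurwitz's theorem, (6) has a zero $s=\mathrm i\omega+(1+o(1))/n$ for large $n$. ∎

#### 2) One negative direction is enough

Lemma III.5 needs the network to deliver power at every node. Small phase shifts turn a net surplus of power into a surplus at each node.

**Proposition III.6.** *If $L+L\bar T+\bar TL$ is not positive semidefinite, then some dataset with scalar features in $\{-1,0,1\}$ has a growing mode.*

*Proof.* Since $\hat L(s)=L+sT+O(s^2)$,
$$Y(\mathrm i\omega)=\frac{L^2}{\mathrm i\omega}+N+O(\omega),\qquad N=L+LT+TL .$$
The symmetric part of $N$ is $L+L\bar T+\bar TL$, so $v^TNv<0$ for some real $v$. Define
$$D_v=\operatorname{diag}(v),\qquad \Gamma_v=D_vL^2D_v-\operatorname{diag}(D_vL^2v).$$
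The matrix $\Gamma_v$ is symmetric, annihilates $\mathbf 1$, and depends polynomially on $v$. Moreover, $\Gamma_{\mathbf 1}=L^2$ has rank $m-1$. After a small perturbation of $v$, it may therefore be assumed that $\Gamma_v$ has range $\mathbf 1^\perp$.

Choose $\eta\in\mathbb R^m$ with $\Gamma_v\eta+D_vNv=(v^TNv/m)\mathbf 1$, and set $u_j=v_j(1+\mathrm i\omega\eta_j)$. Then
$$\operatorname{Re}\bar u_j(Y(\mathrm i\omega)u)_j=(\Gamma_v\eta)_j+v_j(Nv)_j+O(\omega)=\frac{v^TNv}{m}+O(\omega).$$
This is negative for all $j$ and all small $\omega>0$. Lemma III.5 applies at any such $\omega$ with $\chi$ irrational. ∎

#### 3) Separable data imitate any inductive load

**Lemma III.7.** *Let $q$ be a positive integer and $0<g_j<4q$. Suppose that $\det(sY(s)+\operatorname{diag}g_j)$ vanishes at $s_*$, where $\operatorname{Re}s_*>0$. Then there are linearly separable datasets in $\mathbb R^2$, with $4q$ samples per node, that have growing modes with $s$ arbitrarily close to $s_*$.*

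*Proof.* Choose $\phi_j\in(0,\pi/2)$ with $4q\sin^2\phi_j=g_j$. Let $r=(2qmC)^{-1/2}$ and let $K$ be large. Give node $j$ exactly $q$ copies of each of the four samples
$$x=\big(yr,\ K(\cos\phi_j\pm\sin\phi_j)\big),\qquad y\in\{\pm1\}.$$
There is a strict equilibrium with $w_j^*=(1/r,0)$, $b_j^*=0$, $\gamma^*=0$, $\xi^*=0$ and $\theta^*_{ji}=mC/2$.

The first weight coordinate decouples in (3), and its amplitude is taken to be zero. Write $\eta/K$ for the amplitude of the second weight coordinate and $b$ for that of the bias. With $P=\operatorname{diag}(\cos\phi_j)$, equation (3) becomes
$$
\begin{aligned}
K^{-2}s(Y(s)+I)\eta+4q(\eta+Pb)&=0,\\
sY(s)b+4q(P\eta+b)&=0 .
\end{aligned}\tag{7}
$$
As $K\to\infty$, the determinant of (7) converges locally uniformly to $(4q)^m\det(sY(s)+\operatorname{diag}g_j)$. This limit is nonzero for large real $s$, so Hurwitz's theorem applies. ∎

**Remark 3.** These instabilities persist on open sets of data in a higher dimension. Append to each sample a private coordinate of small size $\delta$. The strict equilibrium persists, with margin multipliers $m/(n_0r^2+\delta^2)$, where $n_0$ counts the margin samples and $r=1$ in Lemma III.5. The features are now linearly independent, so the active KKT equations determine $\theta^*$ and $b^*$ continuously. The strict equilibrium and its growing mode then survive all small changes of the features.

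### D. Stability analysis of the feedback interconnection

**Theorem III.8.**

1. *If the network is not balanced, then, whatever the size of the delays, some dataset with scalar features in $\{-1,0,1\}$ has a growing mode.*
2. *If the network is balanced and $\tau_{jl}+\tau_{lj}\le1/\Delta$ for all $j,l$, then it is universally stable, and all conclusions of Proposition III.4 hold.*

*Proof.* The quadratic form of $L+L\bar T+\bar TL$ vanishes at $\mathbf 1$. If this matrix is positive semidefinite, it must annihilate $\mathbf 1$. That means $L\rho=0$, which is balance. So 1) follows from Proposition III.6. Part 2) follows from Propositions III.3 and III.4. ∎

Let $c_0=-\min_{t>0}(\sin t)/t=0.2172\ldots$. The minimum is attained at $t_0=4.4934\ldots$, and $(\sin t)/t$ has positive derivative on $(t_0,2\pi)$.

**Theorem III.9.** *Let every link have the same delay $\tau>0$. The network is universally stable if and only if the graph is regular and*
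$$\tau\le\tau^*:=\frac{1}{2\max\{-\lambda_{\min}(A),\ c_0\Delta\}} .$$
*In that case all conclusions of Proposition III.4 hold.*

*Proof.* Regularity is necessary by Theorem III.8, so assume it. Then $\hat L(s)=\Delta I-e^{-s\tau}A$.

*Sufficiency.* The eigenvalues of (4) are
$$(\Delta-\lambda\cos\omega\tau)\Big(1+2\lambda\tau\,\frac{\sin\omega\tau}{\omega\tau}\Big),$$
where $\lambda\in[-\Delta,\Delta]$ runs over the eigenvalues of $A$. Both factors are nonnegative when $\tau\le\tau^*$. Hence Proposition III.4 applies.

*Necessity of the first bound.* Suppose that $1+2\tau\lambda_{\min}(A)<0$. Then $L+L\bar T+\bar TL=(\Delta I-A)(I+2\tau A)$ has a negative eigenvalue, and Proposition III.6 gives a growing mode.

*Necessity of the second bound.* Suppose that $2c_0\Delta\tau>1$. The matrix $sY(s)$ acts on $\mathbf 1$ as the scalar
$$F(s)=s^2+s\ell(s)+\ell(s)^2,\qquad \ell(s)=\Delta(1-e^{-s\tau}).$$
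With $t=\omega\tau$,
$$\operatorname{Im}F(\mathrm i\omega)=\omega\Delta(1-\cos t)\Big(1+2\Delta\tau\frac{\sin t}{t}\Big).$$
This function of $\omega$ crosses zero with positive derivative at some $t\in(t_0,2\pi)$. At that point $\operatorname{Re}F'(\mathrm i\omega)>0$ and $\omega=-2\Delta\sin t$. Substitution gives
$$g_0:=-F(\mathrm i\omega)=2\Delta^2(1-\cos t)(1+2\cos t),$$
which is positive because $t_0>4\pi/3$.

The root $s(g)$ of $F(s)+g=0$ with $s(g_0)=\mathrm i\omega$ has derivative $-1/F'(\mathrm i\omega)$ at $g_0$. It therefore lies in the open right half-plane for $g$ slightly below $g_0$. Lemma III.7, with all $g_j=g$, gives a growing mode. ∎

**Remark 4.** A regular bipartite graph has $2\tau^*=1/\Delta$, so the constant in Theorem III.8 cannot be increased. With unit weights, the triangle has margin $1/2$ and the four-cycle has margin $1/4$. Deleting an edge from the former, or adding a chord to the latter, reduces the margin to zero.

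The next result measures the instability of an unbalanced network.

**Theorem III.10.** *Fix an unbalanced network with $\tau_{jl}=\tau_{lj}$, and let $\rho=T\mathbf 1$. Replace the delays by $\varepsilon\tau_{jl}$. Let $\Lambda(\varepsilon)$ be the supremum of $\operatorname{Re}s$ over all growing modes at strict equilibria of all datasets. Then*
$$\lim_{\varepsilon\downarrow0}\frac{\Lambda(\varepsilon)}{\varepsilon^2}=\frac{\rho^TL\rho}{2m}.$$
*The limit is unchanged if only separable datasets in $\mathbb R^2$ with four samples per node are allowed. For each small $\varepsilon$, one such dataset has solutions that start arbitrarily close to an equilibrium and reach $b_j-b_j^*>mC/2$ at all nodes.*

*Proof.* *Upper bound.* Let $(s,u)$ be a growing mode, with $s=\sigma+\mathrm i\omega$ and $\|u\|=1$. Both $1/s$ and $s/(s^2+1)$ have positive real part. Thus (3) gives $\operatorname{Re}u^HY(s)u\le0$, and Lemma III.2 gives $|s|<2\Delta$. Multiplying (3) by $su^H$ yields
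$$s^2+s\,u^HEu+u^H\big(s\hat L(s)+\hat L(s)^2\big)u+g+\frac{ps^2}{s^2+1}=0\tag{8}$$
for some $g,p\ge0$. If $\omega=0$, every term is nonnegative and the first is positive. Hence $\omega\ne0$.

The delays are symmetric, so $\hat L(s)=R+\mathrm i\omega U$ with $R,U$ real symmetric, and $R\succeq0$ by Lemma III.2. Since $s$ is bounded,
$$R=L+O(\varepsilon),\qquad U=\varepsilon T+O(\varepsilon^2),$$
uniformly in the data. Take the imaginary part of (8) and divide by $\omega$. Dropping the nonnegative terms $u^HEu$ and $2p\sigma/|s^2+1|^2$ leaves
$$(2+u^HUu)\,\sigma\le-u^H(R+RU+UR)u=\|R^{1/2}Uu\|^2-\|R^{1/2}(I+U)u\|^2 .$$
The left side is positive for small $\varepsilon$, so $\|R^{1/2}u\|\le2\|R^{1/2}Uu\|=O(\varepsilon)$. Hence $u^HLu=O(\varepsilon)$, and $u$ is within $O(\sqrt\varepsilon)$ of a unit vector whose node components are all equal. It follows that
$$(2+o(1))\,\sigma\le\|R^{1/2}Uu\|^2=\frac{\varepsilon^2\rho^TL\rho}{m}+o(\varepsilon^2).$$

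*Lower bound.* Put $T_2=(a_{jl}\tau_{jl}^2)$ and $\Sigma=\mathbf 1^TT_2\mathbf 1$. Fix $\omega\in(0,2)$ with $\omega^2\Sigma<2\rho^TL\rho$, and choose the loads
$$g=\omega^2\mathbf 1+\varepsilon(\omega^2\rho+L^2\rho).$$
Then $sY(s)+\operatorname{diag}g=F_0+\varepsilon F_1+\varepsilon^2F_2+O(\varepsilon^3)$, where
$$
\begin{aligned}
F_0&=(s^2+\omega^2)I+sL+L^2,\\
F_1&=s^2T+s(LT+TL)+\operatorname{diag}(\omega^2\rho+L^2\rho),\\
F_2&=s^2T^2-\tfrac12s^3T_2-\tfrac12s^2(LT_2+T_2L).
\end{aligned}
$$
The point $s_0=\mathrm i\omega$ is a simple zero of $\det F_0$, with null vector $\mathbf 1$. It continues analytically to a zero $s_0+\varepsilon s_1+\varepsilon^2s_2+\cdots$ with null vector $\mathbf 1+\varepsilon v+\cdots$.

Evaluate the $F_k$ at $s_0$. The choice of $g$ gives $F_1\mathbf 1=F_0\rho$, so the first-order equation is
$$F_0(v+\rho)+2s_0s_1\mathbf 1=0 .$$
Since $\mathbf 1^TF_0=0$, it follows that $s_1=0$ and $F_0v=-F_0\rho$. Multiply the second-order equation by $\mathbf 1^T$ and use the symmetry of $F_0$ and $F_1$. The result is
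$$2ms_0s_2=\rho^TF_0\rho-\mathbf 1^TF_2\mathbf 1=s_0\,\rho^TL\rho+\|L\rho\|^2-s_0^2\|\rho\|^2+\tfrac12s_0^3\Sigma .$$
Therefore
$$\operatorname{Re}s_2=\frac{\rho^TL\rho-\omega^2\Sigma/2}{2m}>0 .$$
Lemma III.7, with $q=1$, gives a growing mode within $\varepsilon^3$ of this zero. Letting first $\varepsilon\to0$ and then $\omega\to0$ proves the lower bound.

*Size of the excursion.* Keep $\omega$ fixed and write $\omega=2\sin\phi$ with $0<\phi<\pi/2$. At the zero just found, the limit of (7) as $K\to\infty$ has a one-dimensional kernel. So $K$ can be taken large enough, depending on $\varepsilon$, that the normalized mode has $b_j=1+o(1)$ and $\eta_j=-\cos\phi+o(1)$. The multiplier amplitudes then have modulus
$$\frac{|(\cos\phi_j\pm\sin\phi_j)\eta_j+b_j|}{|s|}=\frac{|\sin\phi\mp\cos\phi|}{2}+o(1)\le\frac1{\sqrt2}+o(1).$$
Multiply the mode by a small $\delta>0$ and take its real part. Since $\theta^*_{ji}=mC/2$, all multipliers remain in $(0,mC)$ while $\delta e^{\sigma t}\le2mC/3$. Until then, the mode gives an exact solution of (2). Because $\sigma\to0$, the amplitude $\delta e^{\sigma t}$ spends more than one period in $[3mC/5,\,2mC/3]$. At a crest in that interval, every $b_j$ exceeds $mC/2$. ∎

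Finally, the obstruction can be removed without changing what the nodes transmit.

**Corollary III.11.** *Suppose that the graph has no self-loops and that $\bar\tau_{jl}\le\tau_0$ for all $j,l$, where $0<\tau_0\le1/(4\Delta)$. Add at each node $j$ a self-loop with delay $\tau_0$ and weight $\Delta-\rho_j/\tau_0$. The new network has the same equilibria and is universally stable.*

*Proof.* The added weights lie in $[0,\Delta]$ and leave $L$ unchanged. Every $\rho_j$ becomes $\Delta\tau_0$, and the largest degree is at most $2\Delta$. Every round trip is at most $1/(2\Delta)$, so Theorem III.8 applies. ∎

## IV. Conclusions

Stability of the distributed SVM flow for all data extends to constant delays only on balanced networks. Balance is the exact condition for round trips up to $1/\Delta$, and the margin for a common delay has been determined on every connected undirected graph.

The destabilizing datasets depend on the delays, and they use either many samples or large features. Their trajectories are followed only until a projection switches, so nothing is claimed about their later behavior. Balanced networks with unequal delays and longer round trips remain unclassified.
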